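# Sharp nuisance rates for generalized partial linear models in multi-armed adaptive experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a partial linear model with a nonlinear link, inference on treatment effects usually requires a nuisance estimate with error $o(n^{-1/4})$, even when the selection probabilities are known. For binary responses, we determine the accuracy that is actually needed. It depends on the link and on the number of arms. For the logistic link, with $K$ treatments of distinct nonzero effects and a baseline taking at least $K$ values, a nuisance error $\epsilon$ leads to a minimax error of order $n^{-1/2}+\epsilon^{K+1}$. The critical nuisance rate is therefore $n^{-1/(2K+2)}$. For the probit and complementary log-log links, the minimax error is of order $n^{-1/2}+\epsilon^2$ for every $K$. We also classify all analytic links for which the exponent stays bounded as arms are added. The upper bounds are attained by a $Z$-estimator whose asymptotic normality survives adaptive choice of both contexts and treatments. The lower bounds hold against every selection policy. For a Hölder nuisance on $[0,1]^d$, the smoothness threshold for $\sqrt n$-inference is $d/(2K+2)$ for the logistic link and $d/4$ for the other two.

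## 1. Introduction

A basic question in semi-parametric statistics is how well a nuisance function must be estimated before a low-dimensional target can be estimated at the parametric rate. We study it for sequential experiments with $K$ treatments and a control. At round $i$, the experimenter sees a context $z_i$, draws an arm $A_i\in\{0,\dots,K\}$ with known probabilities, and observes $y_i\in\{0,1\}$ with

$$
\mathbb P(y_i=1\mid \text{past},z_i,A_i=k)=g\big(\theta_k^*+h^*(z_i)\big),\qquad \theta_0^*=0. \tag{1}
$$

The inverse link $g$ is known, the target is $\theta^*\in\mathbb R^K$, and the baseline $h^*$ is a nuisance. In a clinical trial with logistic $g$, the target is the vector of conditional log odds ratios. The law of the context and the selection probabilities may both depend on the past.

Lin, Khamaru and Wainwright [16] constructed asymptotically normal estimators in this setting. For the identity link, they need only a consistent estimate of $h^*$. For a nonlinear link, they need error $o(n^{-1/4})$, in order to discard the quadratic term in a Taylor expansion of $g$. We ask whether this requirement is intrinsic. It turns out to be so for the probit link, but not in general for the logistic link once there are three arms.

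### 1.1 Why a third arm helps

Consider the contexts at which a pilot estimate of $h^*$ equals $b$. Suppose that its error there has mean zero and small variance $\sigma^2$. To second order, the success probability of arm $k$ changes as if its index had moved by $\frac{\sigma^2}{2}(g''/g')(\theta_k+b)$. The apparent change in the effect $\theta_k$ is thus

$$
-\tfrac{\sigma^2}{2}\,\theta_k\quad\text{(probit)},\qquad\qquad -\sigma^2\{g(\theta_k+b)-g(b)\}\quad\text{(logistic)}.
$$

For the probit link, this vector has the same direction at every $b$, so nuisance error can imitate a change in $\theta$. For the logistic link, the direction turns with $b$. For instance, if $(e^{\theta_1},e^{\theta_2})=(2,4)$, the ratio of the second coordinate to the first is $9/5$ at $e^b=1$ and $9/4$ at $e^b=1/4$. No single change in $\theta$ matches both, and so the quadratic bias can be separated from the target. Our results determine how far this separation can be pushed.

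### 1.2 Related work

#### 1.2.1 Inference with adaptive data

The closest work is [16], which standardizes each score by its conditional covariance. That step is unavailable here, because our higher-order scores have singular conditional covariance. Our replacement is a matrix form of the stick-breaking weights of Hadad et al. [11], and its recursion is related to those of Deshpande et al. [7] and Ying et al. [26]. Recent work treats efficiency under directional stability [23] and functionals of $M$-estimands [15].

#### 1.2.2 Higher-order orthogonality

The $n^{-1/4}$ condition is standard in double machine learning [6], including for the logistic partial linear model [17]. Mackey et al. [18] and Jin et al. [14] relax it for the identity link with an unknown treatment regression, and identify Gaussian *treatment noise* as an obstruction. Here the treatment law is known, and the obstruction lies in the *link*.

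Our score is a projected score in the sense of Small and McLeish [24] and Waterman and Lindsay [25], with the projection taken under the randomization law. Bonhomme et al. [3, 4] develop such scores for slowly estimated nuisances, and Escanciano and Terschuur [9] study the cost of second-order orthogonality. The projection itself is therefore not new. What we determine is the exact order at which it stops identifying the target, and that no other method does better.

#### 1.2.3 Lower bounds and the role of the link

We use the structure-agnostic minimax formulation of Balakrishnan et al. [1], and mixtures over fine partitions in the tradition of Robins and Ritov [21]. The smoothness threshold $d/4$ is familiar from functional estimation [2, 20]. Gail et al. [10] showed that, for most nonlinear links, omitted covariates bias treatment effects even under randomization. The closure of the probit model under Gaussian mixing, and of proportional hazards under stable frailty [13], are the classical counterparts of our lower bounds for those links. Chamberlain [5] found a different special property of the logistic link in panel data.

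### 1.3 Contributions and organization

Section 2 contains three results.

- Theorem 1 gives an estimator whose bias is the $r$-th power of the nuisance error, under general adaptive sampling.
- Theorem 2, our main result, finds the largest possible $r$ and the minimax rate for the three standard binary links.
- Theorem 3 classifies all analytic links by their behavior as the number of arms grows.

Section 3 treats sparse and Hölder nuisances, and Section 4 discusses limitations. All proofs are in the appendices.

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $\mathbf 1$ for the all-ones vector. The standard basis of $\mathbb R^K$ is $e_1,\dots,e_K$, and $e_0=0$. Every $\theta\in\mathbb R^K$ is given the extra coordinate $\theta_0=0$. Constants $c,C$, and those hidden in $\lesssim$, do not depend on the sample size, the nuisance error or the policy.

## 2. Main results

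### 2.1 Problem set-up

Throughout, $g:\mathbb R\to(0,1)$ is smooth and $g'>0$. The target lies in a compact set $\Theta$, and $h^*$ takes values in a compact interval $\mathcal I$. Let $\mathcal F_{i-1}$ be the history before round $i$, and put $\mathcal G_i=\sigma(\mathcal F_{i-1},z_i)$. The law of $z_i$ given $\mathcal F_{i-1}$ is an unknown member of a family $\mathcal P$. The probabilities $p_{ik}=\mathbb P(A_i=k\mid\mathcal G_i)$ are known.

The $j$-th moment of the nuisance error moves the indices of the arms in the direction

$$
\lambda_j(\theta,b)=\left(\frac{g^{(j)}(\theta_k+b)}{g'(\theta_k+b)}\right)_{k=0}^K .
$$

Put $L_r(\theta,b)=\operatorname{span}\{\lambda_1,\dots,\lambda_{r-1}\}$, and note that $\lambda_1=\mathbf 1$. For a set $B$ of baseline values, define the *order*

$$
r^*(\theta,B)=\sup\Big\{r\ge2:\ \bigcap_{b\in B}L_r(\theta,b)=\mathbb R\mathbf 1\Big\}. \tag{2}
$$

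Thus $r\le r^*$ means that the first $r-1$ moments cannot imitate the same nonzero change of $\theta$ at all baseline values.

### 2.2 Guarantees for a score of order $r$

#### 2.2.1 Constructing the estimator

We use a first-stage sample, included in $\mathcal F_0$, to form pilots $\hat\theta$ and $\hat h$. The remaining rounds are numbered $1,\dots,n$. Fix an integer $r\ge 2$. We make four assumptions.

**(SEL($\pi$))** All $p_{ik}\ge\pi$, for a known deterministic $\pi=\pi_n$ with $N:=n\pi\to\infty$.

**(RANK($r$))** The vectors $\lambda_1,\dots,\lambda_{r-1}$ are linearly independent on $\Theta\times\mathcal I$.

**(VAR($r$))** For some $c>0$, all $P\in\mathcal P$ and all $v\in\mathbb R^K$,

$$
\mathbb E_{z\sim P}\operatorname{dist}^2\big((0,v),L_r(\theta^*,h^*(z))\big)\ge c\|v\|^2 .
$$

**(NUI($r,\epsilon$))** The pilot $\hat\theta$ is consistent, $\hat h$ takes values in $\mathcal I$, and $\sup_{P\in\mathcal P}\|\hat h-h^*\|_{L^r(P)}=O_p(\epsilon)$ for some $\epsilon=\epsilon_n\to0$.

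Fix a constant $C_0\ge1$ and put $\bar p_{ik}=\min(p_{ik},C_0\pi)$. We retain round $i$ with probability $\bar p_{iA_i}/p_{iA_i}$, using independent coins that we include in the history. Let $T_i$ indicate retention. When $\pi$ is fixed, the choice $C_0=1/\pi$ retains every round.

Write $b_i=\hat h(z_i)$ and $\omega=g'/\{g(1-g)\}$. Regress $(e_k)_{k=0}^K$ on $\lambda_1(\theta,b_i),\dots,\lambda_{r-1}(\theta,b_i)$ by least squares, with weights

$$
d_{ik}(\theta)=\bar p_{ik}\,(\omega g')(\theta_k+b_i).
$$

Let $\tilde x_{ik}(\theta)\in\mathbb R^K$ be the residuals. Define

$$
\phi_i(\theta)=T_i\,\tilde x_{iA_i}(\theta)\,\omega(\theta_{A_i}+b_i)\{y_i-g(\theta_{A_i}+b_i)\},\qquad V_i(\theta)=\sum_{k=0}^Kd_{ik}\tilde x_{ik}\tilde x_{ik}^\top. \tag{3}
$$

For the logistic link, this amounts to residualizing the arm indicators on polynomials of degree $r-2$ in the fitted probability.

> **Algorithm 1 (order-$r$ $Z$-estimation).**
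>
> 1. Put $\hat V_i=V_i(\hat\theta)$, $\tau_i=n-i+n/\sqrt N$ and $R_0=\mathbf I$.
> 2. For $i=1,\dots,n$, set
> $$W_i=\frac{R_{i-1}}{\sqrt{\pi\tau_i}},\qquad R_i=R_{i-1}\Big(\mathbf I-\frac{\hat V_i}{2\pi\tau_i}\Big).$$
> 3. Put $S(\theta)=\sum_iW_i\phi_i(\theta)$ and $J=\sum_iW_i\hat V_i$.
> 4. Iterate $\theta\mapsto\theta+J^{-1}S(\theta)$ from $\hat\theta$, and return the limit $\tilde\theta$. If it does not exist, return $\hat\theta$.

#### 2.2.2 Asymptotic normality

**Theorem 1.** *Under (SEL), (RANK), (VAR) and (NUI), we have $\|J^{-1}\|=O_p(N^{-1/2})$ and*

$$
\|\tilde\theta-\theta^*\|=O_p\big(N^{-1/2}+\epsilon^r\big).
$$

*If moreover $\sqrt N\epsilon^r\to0$, then $J(\tilde\theta-\theta^*)\xrightarrow{d}\mathcal N(0,\mathbf I)$. The parameters and the sampling mechanism may vary with $n$, provided that the constants in the assumptions do not.*

See Appendix A.1 for the proof. Under the last condition, the theorem yields a $\chi^2$ confidence ellipsoid, without any convergence assumption on the contexts or the policy.

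**The case $r=2$.** Here (RANK) and (VAR) hold automatically. With $\pi\asymp n^{-2t}$, Theorem 1 allows every $t<1/2$ and an $L^2$ nuisance error of $o(n^{-1/4+t/2})$. The corresponding theorem in [16] needs $t\le1/4$, sup-norm error $o(n^{-1/4})$, and two further identifiability conditions. On the other hand, it covers non-binary responses, and its ellipsoid adapts to the realized probabilities, whereas the size of ours is set by $\pi$.

### 2.3 Minimax rates for the standard links

Let the contexts be i.i.d. from a non-atomic law $P$ on a Euclidean space. Fix a vector $\theta^\circ$ and a bounded function $\bar h$, which plays the role of the pilot. Let $B$ be the support of the law of $\bar h(z)$, and take $\mathcal I$ to contain $B$ in its interior. For a sufficiently small fixed $\rho>0$, consider the class

$$
\big\{(\theta,h):\ \|\theta-\theta^\circ\|\le\rho,\ \|h-\bar h\|_\infty\le\epsilon\big\}. \tag{4}
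$$

For a policy $\mathcal A$, the *minimax error* $\mathfrak M_n(\epsilon;\mathcal A)$ is the infimum of those $\delta$ for which some estimator lies within $\delta$ of $\theta$ with probability at least $3/4$, uniformly over (4). The estimator may use $P$, $\bar h$ and $\mathcal A$.

**Theorem 2.** *Suppose that $0,\theta_1^\circ,\dots,\theta_K^\circ$ are distinct, and let $q=\min(|B|,K)$. Then*

$$
r^*(\theta^\circ,B)=\begin{cases}K+2-\lceil K/q\rceil&\text{for the logistic link},\\[2pt] 2&\text{for the probit and complementary log-log links},\end{cases} \tag{5}
$$

*and (RANK($r^*$)) holds near $\theta^\circ$. For each of these links:*

*(a) For all small $\epsilon$, every $n$ and every policy, $\mathfrak M_n(\epsilon;\mathcal A)\ge c\,\epsilon^{r^*}$.*

*(b) If $\epsilon\to0$ and $N\to\infty$, then*

$$
\sup_{\mathcal A\text{ satisfying (SEL}(\pi))}\mathfrak M_n(\epsilon;\mathcal A)\asymp N^{-1/2}+\epsilon^{r^*}.
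$$

See Appendix A.2 for the proof.

**The critical nuisance rate.** The rate $N^{-1/2}$ is attainable if and only if $\epsilon=O(N^{-1/(2r^*)})$. When $\pi$ is fixed and the baseline takes at least $K$ values, the critical rates are as follows.

| Arms, including control | 2 | 3 | 4 | $K+1$ |
|---|---|---|---|---|
| Logistic | $n^{-1/4}$ | $n^{-1/6}$ | $n^{-1/8}$ | $n^{-1/(2K+2)}$ |
| Probit, complementary log-log | $n^{-1/4}$ | $n^{-1/4}$ | $n^{-1/4}$ | $n^{-1/4}$ |

**Variation of the baseline.** A constant baseline gives $r^*=2$ for the logistic link as well. The gain requires both additional arms and heterogeneous units, and (5) gives the exact trade-off between them.

**Adaptive designs.** Part (a) holds at every sample size and for every policy. No adaptive assignment rule can remove the term $\epsilon^{r^*}$.

### 2.4 General analytic links

Let $g$ be real analytic, and write $\partial$ for differentiation. Define $\kappa(g)$ as the least degree of a real polynomial $Q$ such that

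$$
Q(\partial)g'=\chi\,g',\qquad\text{where }\chi(u)=u\ \text{ or }\ \chi(u)=e^{\gamma u}\text{ for some real }\gamma\ne0. \tag{6}
$$

Put $\kappa(g)=\infty$ if there is no such polynomial. Always $\kappa(g)\ge1$.

**Theorem 3.** *Let $g$ be real analytic, and write $\kappa=\kappa(g)$.*

*(a) Suppose that $\kappa<\infty$. For every $K$, every $\theta^\circ\neq0$ and every $\bar h$, we have $r^*\le\kappa+1$. Moreover $\mathfrak M_n(\epsilon;\mathcal A)\ge c\,\epsilon^{\kappa+1}$ for all small $\epsilon$, every $n$ and every policy.*

*(b) Suppose that $B$ is infinite. Fix an integer $r$ with $2\le r\le\kappa+1$, and a compact interval $\mathcal T$. There is a $K_0$ such that, whenever $\theta^\circ$ has at least $K_0$ distinct entries in $\mathcal T$, we have $r^*\ge r$ and (RANK($r$)) holds near $\theta^\circ$. In that case $\mathfrak M_n(\epsilon;\mathcal A)\lesssim N^{-1/2}+\epsilon^r$ under (SEL), as $\epsilon\to0$.*

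*(c) We have $\kappa=1$ exactly when $g'$ equals $e^{-u^2/2}$, or $e^{\alpha u-e^u}$ with $\alpha>0$, up to a constant factor and an affine change of argument. If $g$ has no entire extension, then $\kappa=\infty$.*

See Appendix A.3 for the proof. With enough arms and an infinite set of baseline values, the minimax exponent is thus exactly $\kappa+1$ when $\kappa$ is finite. When $\kappa=\infty$, as for the logistic and Cauchy links, any polynomial nuisance rate suffices given enough arms. The Gaussian and log-gamma families are the only analytic links for which the $n^{-1/4}$ barrier persists.

Equation (6) says that $g'(\theta+b)$ is an eigenfunction of a differential operator in $b$, with an eigenvalue depending on $\theta$. This resembles the bispectral problem [8], although we use no result from that theory.

## 3. Consequences for specific models

### 3.1 Sparse logistic model

Let $h^*(z)=\langle z,\eta^*\rangle\in\mathcal I$, where $\eta^*\in\mathbb R^d$ is $s$-sparse. Assume that the laws in $\mathcal P$ are uniformly sub-Gaussian, and that

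$$
\|\hat\eta-\eta^*\|=O_p\big(\sqrt{s\log d/n}\big). \tag{7}
$$

This is the usual rate of $\ell_1$-penalized logistic regression from order $n$ i.i.d. control observations with a well-conditioned design [19]. We take it as a hypothesis.

**Corollary 1.** *Let $g$ be logistic and let $0,\theta^*_1,\dots,\theta_K^*$ be fixed and distinct. Suppose that there are $K$ fixed disjoint closed intervals, each containing $h^*(z)$ with probability at least $c>0$ under every $P\in\mathcal P$. Assume (7), consistency of $\hat\theta$, and (SEL) with $\pi\asymp n^{-2t}$ for some $t\in[0,1/2)$. If*

$$
s\log d=o\big(n^{1-(1-2t)/(K+1)}\big),
$$

*then Algorithm 1 with $r=K+1$ satisfies $J(\tilde\theta-\theta^*)\xrightarrow{d}\mathcal N(0,\mathbf I)$.*

See Appendix A.5 for the proof. At $t=0$, a first-order orthogonal score with the same pilot permits $s\log d=o(n^{1/2})$. Three arms permit $o(n^{2/3})$, and four arms permit $o(n^{3/4})$.

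### 3.2 Hölder nuisance

Let the contexts be i.i.d. on $[0,1]^d$, with a density bounded above and away from zero. Let $\pi>0$ be fixed. Take $\bar h$ in the Hölder space $C^\beta$, and replace the nuisance constraint in (4) by $\|h-\bar h\|_{C^\beta}\le\rho$. No accurate pilot is now supplied.

**Theorem 4.** *Suppose that $r^*=r^*(\theta^\circ,B)$ is finite and that (RANK($r^*$)) holds near $\theta^\circ$.*

*(a) If $\beta>d/(2r^*)$, there is a $\sqrt n$-consistent estimator that is asymptotically standard normal after studentization. This holds uniformly over the class and over policies satisfying (SEL).*

*(b) If $\beta<d/(2r^*)$, then $\sqrt n$ times the minimax error tends to infinity, for every sequence of policies.*

See Appendix A.4 for the proof. For distinct effects and non-constant $\bar h$, the threshold is $d/(2K+2)$ under the logistic link. It is $d/4$ under the probit and complementary log-log links. In the logistic model, any positive smoothness is therefore enough when there are sufficiently many arms.

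## 4. Discussion

For a nonlinear link, the nuisance accuracy needed for inference is governed by the order $r^*$. Under the logistic link, each additional arm raises this order by one, provided that the baseline varies enough. Under the probit and complementary log-log links, additional arms leave it unchanged.

These results concern rates, and they have limits. The gain relies on a correctly specified link. The constants can deteriorate as effects approach a tie or as the baseline approaches a constant, so a higher-order score may have a much larger variance. We make no claim of efficiency for Algorithm 1.

Three questions remain: a data-driven choice of $r$, the boundary case $\beta=d/(2r^*)$, and the Hölder threshold when the contexts are themselves chosen adaptively.

## Appendix A. Proofs of the main results

The auxiliary lemmas are stated and proved in Appendix B.

### A.1 Proof of Theorem 1

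Put $\Delta_i=h^*(z_i)-b_i$. After replacing the pilots by the true values on an $\mathcal F_0$-event of arbitrarily small probability, we may assume that

$$
\mathbb E[|\Delta_i|^r\mid\mathcal F_{i-1}]\lesssim\epsilon^r\qquad\text{and}\qquad\|\hat\theta-\theta^*\|\le\zeta_n
$$

for a deterministic sequence $\zeta_n\to0$.

The residuals $\tilde x_{ik}$ depend on the probabilities only through $\bar p_{ik}/\pi\in[1,C_0]$. By (RANK) and compactness, they and their derivatives in $\theta$ are uniformly bounded near $\Theta$. Hence $\phi_i$ and its first two derivatives are bounded by $CT_i$. We also have $\mathbb E[T_i\mid\mathcal G_i]\lesssim\pi$, $\|V_i\|\lesssim\pi$ and $\|\hat V_i-V_i(\theta^*)\|\lesssim\pi\zeta_n$.

**Step 1: the weights.** The form $v^\top\hat V_iv$ is a weighted squared distance from $(0,v)$ to $L_r(\hat\theta,b_i)$, with weights at least $c\pi$. The orthogonal projection onto $L_r(\theta,b)$ is Lipschitz in $(\theta,b)$. Thus (VAR) gives $\mathbb E[\hat V_i\mid\mathcal F_{i-1}]\succeq c\pi\mathbf I$ for large $n$.

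Since $\tau_n\to\infty$, each factor $\mathbf I-\hat V_i/(2\pi\tau_i)$ lies between $0$ and $\mathbf I$. So $\|R_i\|$ is non-increasing and at most one. In Frobenius norm, for some fixed $a\in(0,1)$,

$$
\mathbb E[\|R_i\|_F^2\mid\mathcal F_{i-1}]\le(1-a/\tau_i)\|R_{i-1}\|_F^2,\qquad\text{whence}\qquad \mathbb E\|R_i\|_F^2\le K(\tau_i/\tau_0)^a. \tag{8}
$$

In particular $R_n\to0$ in probability. The matrix $W_i$ is $\mathcal F_{i-1}$-measurable, and summing powers of $\tau_i$ gives

$$
\max_i\|W_i\|\le N^{-1/4},\qquad \pi\sum_i\|W_i\|\le\sum_i\sqrt{\pi/\tau_i}\lesssim\sqrt N,\qquad \pi\sum_i\mathbb E\|W_i\|^2\lesssim1. \tag{9}
$$

The recursion gives $R_{i-1}R_{i-1}^\top-R_iR_i^\top=W_i\hat V_iW_i^\top+O(\tau_i^{-2})$. Therefore

$$
\sum_iW_i\hat V_iW_i^\top=\mathbf I-R_nR_n^\top+O(1/\tau_n)\xrightarrow{p}\mathbf I. \tag{10}
$$

It also gives $W_i\hat V_i=2\sqrt{\pi\tau_i}\,(R_{i-1}-R_i)$. Summing by parts, with the convention $\tau_{n+1}=0$,

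$$
J=2\sqrt\pi\sum_{i=1}^n\big(\sqrt{\tau_i}-\sqrt{\tau_{i+1}}\big)(\mathbf I-R_i).
$$

For a unit vector $v$ we have $v^\top(\mathbf I-R_i)v\ge1-\|R_i\|\ge0$. Fix $\eta\in(0,1)$ and let $l=\lfloor(1-\eta)n\rfloor$. On the event $\|R_l\|\le1/2$, it follows that $v^\top Jv\ge\sqrt{\pi\tau_l}\ge\sqrt{\eta N}$. By (8), this event fails with probability at most $4K\eta^a+o(1)$. Hence $\|J^{-1}\|=O_p(N^{-1/2})$. By (9), we also have $\|J\|\lesssim\sqrt N$.

**Step 2: the score at the truth.** The normal equations of the regression are

$$
\sum_k\bar p_{ik}\,\tilde x_{ik}\,(\omega g^{(j)})(\theta_k+b_i)=0,\qquad1\le j\le r-1.
$$

Expanding $g(\theta_k^*+b_i+\Delta_i)$ in $\Delta_i$ therefore gives

$$
\big\|\mathbb E[\phi_i(\theta^*)\mid\mathcal G_i]\big\|\lesssim\pi|\Delta_i|^r. \tag{11}
$$

By (9), these conditional means contribute $O_p(\sqrt N\epsilon^r)$ to $S(\theta^*)$.

The identity $\omega^2g(1-g)=\omega g'$ gives

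$$
\operatorname{Cov}(\phi_i(\theta^*)\mid\mathcal G_i)=\hat V_i+O\big(\pi(\zeta_n+|\Delta_i|)\big).
$$

By (9) and (10), the martingale part of $S(\theta^*)$ has increments bounded by $CN^{-1/4}$, and its predictable covariance tends to $\mathbf I$ in probability. The martingale central limit theorem [12, Corollary 3.1] now gives

$$
S(\theta^*)=Z_n+O_p(\sqrt N\epsilon^r),\qquad Z_n\xrightarrow{d}\mathcal N(0,\mathbf I). \tag{12}
$$

**Step 3: the derivative.** Residuals are orthogonal to fitted values, so $V_i=\sum_kd_{ik}\tilde x_{ik}e_k^\top$. Differentiating (3) then gives

$$
\mathbb E[\nabla\phi_i(\theta^*)\mid\mathcal G_i]=-V_i(\theta^*)+O(\pi|\Delta_i|).
$$

By (9), the martingale part of $\nabla S(\theta^*)$ has bounded second moment. Thus $\nabla S(\theta^*)=-J+o_p(\sqrt N)$. Near $\theta^*$, the second derivatives of $S$ are bounded by $C\sum_i\|W_i\|T_i=O_p(\sqrt N)$.

**Step 4: solving the equation.** Choose $\delta_n\to0$ with $\delta_n/(\zeta_n+N^{-1/2}+\epsilon^r)\to\infty$. Consider the map $\theta\mapsto\theta+J^{-1}S(\theta)$ on the ball of radius $\delta_n$ about $\theta^*$. By Steps 1 and 3, its Lipschitz constant is $o_p(1)$. By (12), it moves the center by $O_p(N^{-1/2}+\epsilon^r)$.

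With probability tending to one, the map is therefore a contraction of this ball, which contains $\hat\theta$. Its fixed point satisfies

$$
\tilde\theta-\theta^*=J^{-1}S(\theta^*)+o_p(\|\tilde\theta-\theta^*\|).
$$

This proves the rate. Multiplying by $J$, and using $\|J\|\lesssim\sqrt N$ and (12), proves the normal limit. ∎

### A.2 Proof of Theorem 2

The probit link satisfies $-g''=ug'$, and the complementary log-log link satisfies $g'-g''=e^ug'$. Both have $\kappa=1$. For these links, (5) and part (a) follow from Theorem 3(a), which is proved independently below. We turn to the logistic link.

**Computing the order.** Since $g'=g(1-g)$, induction shows that $g^{(j)}/g'$ is a polynomial in $g$ of exact degree $j-1$. Put $a_k=e^{\theta_k^\circ}$, and let $\mathbb R_j[a]$ denote the polynomials of degree at most $j$. As $g(\theta_k^\circ+b)=a_ke^b/(1+a_ke^b)$, we obtain

$$
L_r(\theta^\circ,b)=\left\{\Big(\frac{Q(a_k)}{(1+a_ke^b)^{r-2}}\Big)_{k=0}^K:\ Q\in\mathbb R_{r-2}[a]\right\}.
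$$

The $a_k$ are distinct. So (RANK($r$)) holds for $r\le K+2$, and $L_{K+2}=\mathbb R^{K+1}$. In particular $r^*\le K+1$.

Let $2\le r\le K+1$ and $w_k=\prod_{l\ne k}(a_k-a_l)^{-1}$. Lagrange interpolation gives $\sum_kw_kF(a_k)=0$ for all $F\in\mathbb R_{K-1}[a]$. Hence $F\mapsto(w_kF(a_k))_k$ is an isomorphism from $\mathbb R_{K-1}[a]$ onto $\mathbf 1^\perp$. By the same identity and a dimension count, it maps

$$
E_b=(1+ae^b)^{r-2}\,\mathbb R_{K+1-r}[a]
$$

onto $L_r(\theta^\circ,b)^\perp$.

To find the dimension of $\sum_{b\in B}E_b$, we use the classical apolar form on $\mathbb R_{K-1}[a]$:

$$
[F,H]=\sum_{j=0}^{K-1}(-1)^jF^{(j)}(x)H^{(K-1-j)}(x).
$$

Its derivative in $x$ telescopes to zero, so it does not depend on $x$. Since $[(a-x)^j,H]=(-1)^jj!\,H^{(K-1-j)}(x)$, the form is non-degenerate. Taking $x=-e^{-b}$ in this identity shows that $H$ annihilates $E_b$ exactly when $H$ vanishes to order at least $K+2-r$ at $-e^{-b}$.

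The annihilator of $\sum_bE_b$ therefore has dimension $\max\{0,K-q(K+2-r)\}$. Taking orthogonal complements,

$$
\dim\bigcap_{b\in B}L_r(\theta^\circ,b)=1+\max\{0,\,K-q(K+2-r)\}. \tag{13}
$$

This proves (5).

**Proof of part (a).** Write $G(\theta,b)=(g(\theta_k+b))_{k=0}^K$, and use the measures $\nu_\alpha$ of Lemma 1 with $D=K+1$. Let $M_\epsilon(b)$ be the matrix of the linear map

$$
\alpha\mapsto\int G(\theta^\circ,b+\xi)\,d(\nu_\alpha-\nu_0)(\xi).
$$

It is within $O(\epsilon)$ of $M_0(b)=[g^{(j)}(\theta_k^\circ+b)]_{k,j}$, which is invertible by (RANK($K+2$)). Define

$$
\Psi_\epsilon(\theta,b)=M_\epsilon(b)^{-1}\int\{G(\theta,b+\xi)-G(\theta^\circ,b+\xi)\}\,d\nu_0(\xi).
$$

By construction,

$$
\int G(\theta^\circ,b+\xi)\,d\nu_{\Psi_\epsilon(\theta,b)}(\xi)=\int G(\theta,b+\xi)\,d\nu_0(\xi).
$$

By Lemmas 1 and 2, it is enough to find $\theta$ at distance $c\epsilon^{r^*}$ from $\theta^\circ$ such that $|\Psi_{\epsilon,j}(\theta,b)|\le c_0\epsilon^j$ for all $j$ and all $b\in B$. Since $\|\Psi_\epsilon\|\lesssim\|\theta-\theta^\circ\|$, the conditions for $j\le r^*$ hold when $c$ is small. This completes the proof if $r^*=K+1$.

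Otherwise $|B|=q<K$, and we impose the $q(K+1-r^*)$ equations

$$
\Psi_{\epsilon,j}(\theta,b)=0\qquad(j>r^*,\ b\in B). \tag{14}
$$

They hold at $\theta^\circ$. As $\epsilon\to0$, the map $\Psi_\epsilon(\cdot,b)$ converges in $C^2$ to $M_0(b)^{-1}\{G(\cdot,b)-G(\theta^\circ,b)\}$. The derivative of the limiting system (14) at $\theta^\circ$ has kernel

$$
\Big\{v:\ (0,v)\in\bigcap_{b\in B}L_{r^*+1}(\theta^\circ,b)\Big\}.
$$

By (13), this kernel has dimension $K-q(K+1-r^*)\ge1$. The derivative is therefore surjective. By the implicit function theorem, the solutions of (14) contain a curve from $\theta^\circ$ that reaches a distance bounded below, uniformly for small $\epsilon$. Take the point on this curve at distance $c\epsilon^{r^*}$.

**Proof of part (b).** The upper bound is Lemma 3. For the lower bound, take a fixed design that selects arm $1$ with probability $\pi$. Changing $\theta_1$ by $cN^{-1/2}$ produces a Kullback–Leibler divergence of at most $Cc^2$. For small $c$, Pinsker's inequality gives $\mathfrak M_n\gtrsim N^{-1/2}$. Combining this with part (a) proves the claim. ∎

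### A.3 Proof of Theorem 3

Write $f=g'$. This function is positive and integrable, so its Fourier transform is continuous and nonzero near the origin. Consequently the derivatives of $f$ are linearly independent over $\mathbb C$, and so are its distinct translates.

**Proof of part (a).** Put $r=\kappa+1$. According to the two cases of (6), define

$$
\mathcal D=(Q(\partial_b)-b)\,\partial_b\qquad\text{or}\qquad\mathcal D=(e^{-\gamma b}Q(\partial_b)-1)\,\partial_b .
$$

This operator has order $r$ and no term of order zero. By (6),

$$
\mathcal D\,g(u+b)=\{\chi(u)-\chi(0)\}\,g'(u+b). \tag{15}
$$

So $(\chi(\theta_k^\circ)-\chi(0))_k$ lies in $L_{r+1}(\theta^\circ,b)$ for every $b$. This vector is not constant, because $\chi$ is injective and $\theta^\circ\neq0$. Hence $r^*\le r$.

Let $\theta(t)$ solve $\dot\theta_k=\chi(\theta_k)-\chi(0)$ with $\theta(0)=\theta^\circ$. This flow fixes $\theta_0=0$ and preserves ties, and $\|\theta(t)-\theta^\circ\|\asymp t$ for small $t>0$. Let $G(t,b)$ be the vector of values $g(\theta_k(t)+b)$, keeping one index from each group of tied entries. By (15), $\partial_t^lG=\mathcal D^lG$ for every $l$.

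For each $b$, the vectors $\partial_b^jG(0,b)$, $j\ge1$, span the whole space. Otherwise, by analyticity, distinct translates of $f$ would be dependent. By compactness, there is a $D$ such that the first $D$ of these vectors span for every $b\in\mathcal I$. We use Lemma 1 with this $D$.

Take $t=c\epsilon^r$ with $c\le1$. For $|\xi|\le\epsilon$, Taylor's formula in $t$ gives

$$
G(t,b+\xi)-G(0,b+\xi)=\sum_{l=1}^D\frac{t^l}{l!}(\mathcal D^lG)(0,b+\xi)+O(c\epsilon^{D+1}).
$$

The $l$-th term is a combination of the vectors $\partial_b^iG(0,b+\xi)$ with $1\le i\le lr$. Its scalar coefficients are $O(t^l)=O(c\epsilon^i)$. Expand these vectors about $\xi=0$ and integrate against $\nu_0$. This gives

$$
\int\{G(t,b+\xi)-G(0,b+\xi)\}\,d\nu_0=\sum_{j=1}^D\alpha_j(b)\,\partial_b^jG(0,b)+O(c\epsilon^{D+1}),\qquad|\alpha_j(b)|\le Cc\,\epsilon^j .
$$

By Lemma 1, the right side equals $\int G(0,b+\xi)\,d(\nu_\alpha-\nu_0)+O(c\epsilon^{D+1})$.

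For small $\epsilon$, the linear map $\alpha\mapsto\int G(0,b+\xi)\,d(\nu_\alpha-\nu_0)$ has a uniformly bounded right inverse, by the choice of $D$. We can thus remove the remainder by changing $\alpha$ by $O(c\epsilon^{D+1})$, continuously in $b$. For small $c$, the resulting $\nu_\alpha$ is a probability measure, and

$$
\int G(0,b+\xi)\,d\nu_\alpha=\int G(t,b+\xi)\,d\nu_0 .
$$

Lemma 2 now gives the lower bound.

**Proof of part (b).** Let $\mathcal L=\operatorname{span}\{f^{(j)}/f:0\le j\le r-2\}$, and let $\mathcal L_b=\{\ell(\cdot+b):\ell\in\mathcal L\}$. We first show that $E=\bigcap_{b\in B}\mathcal L_b$ contains only constants.

Let $v\in E$. Take any finite combination of point evaluations that annihilates $\mathcal L$, and apply it to $v(\cdot-b)$. The result is analytic in $b$ and vanishes on the infinite bounded set $B$, so it vanishes identically. Since $\mathcal L$ is finite-dimensional, all translates of $v$ lie in $\mathcal L$. Thus $E$ is invariant under translation, and hence under differentiation.

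Suppose that $E$ contains a non-constant function. If differentiation is nilpotent on $E$, then $E$ consists of polynomials and contains $u$. This gives (6) with $\deg Q\le r-2<\kappa$, a contradiction.

Otherwise, differentiation has a complex eigenvalue $\gamma\ne0$ on $E$. Then $Q(\partial)f=e^{\gamma u}f$ for a complex polynomial with $1\le\deg Q\le r-2$. This equation and its conjugate give

$$
Q(\partial-\bar\gamma)\bar Q(\partial)f=e^{(\gamma+\bar\gamma)u}f=\bar Q(\partial-\gamma)Q(\partial)f .
$$

The derivatives of $f$ are independent, so $Q(x-\bar\gamma)\bar Q(x)=\bar Q(x-\gamma)Q(x)$. Comparing the sums of the roots gives $\gamma=\bar\gamma$. The real part of $Q$ then satisfies (6), which is again a contradiction.

Since the spaces $\mathcal L_b$ are finite-dimensional, there are $b_1,\dots,b_m\in B$ such that $\bigcap_l\mathcal L_{b_l}$ contains only constants. By Lemma 4, we can choose $K_0$ larger than both of the following:

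- the number of zeros in $\mathcal T$ of any nonzero element of $\sum_l\mathcal L_{b_l}$;
- the number of zeros in $\mathcal T+\mathcal I$ of any nonzero element of $\mathcal L$.

The second property gives (RANK($r$)) at $\theta^\circ$, and hence nearby. Now take a vector in $\bigcap_lL_r(\theta^\circ,b_l)$. For each $l$, it consists of the values of some $v_l\in\mathcal L_{b_l}$ at the points $\theta_k^\circ$. By the first property, all the $v_l$ coincide, so they are constant. Thus $r^*\ge r$, and Lemma 3 gives the upper bound.

**Proof of part (c).** Equation (6) with $\deg Q=1$ says that $(\log f)'$ is a non-constant affine function of $\chi$. The integrable solutions are exactly those listed. In general, (6) is a linear differential equation with entire coefficients and constant leading coefficient, so all its solutions are entire. ∎

### A.4 Proof of Theorem 4

Write $r=r^*$.

**Proof of part (a).** We combine the order-$r$ score with undersmoothed pilots and the generalized jackknife [22]. Take $C_0=1$. Then the records $(z_i,T_i,T_iA_i,T_iy_i)$ are i.i.d., whatever the policy. Split the rounds into three equal parts.

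Partition $[0,1]^d$ into $M\asymp n^{1-a}$ equal cubes, and put $\delta=M^{-\beta/d}$. Since $r\beta/d>1/2$, we can choose $a>0$ so small that $\delta^r=o(n^{-1/2})$. Put $\sigma=\delta+n^{-a/2}$, and fix an integer $L$ with $\sigma^{L+1}=o(n^{-1/2})$.

Let $m=\lfloor cn/M\rfloor$ with $c$ small. With probability tending to one, the first part supplies at least $Lm$ retained control observations in every cube. After adding fictitious observations on the exceptional event, we may assume that each cube has $L$ independent samples of size $m$, independently across cubes.

Fit a polynomial of degree less than $\beta$ to each sample by least squares, and clip it to $g(\mathcal I)$. This gives i.i.d. estimates $\hat\mu_1,\dots,\hat\mu_L$ of $\mu=g\circ h^*$.

The context density is bounded above and below. So, by Hoeffding's inequality, the Gram matrix in rescaled coordinates is well conditioned except with probability $Ce^{-cm}$. Given such a design, the unclipped fit has bias $O(\delta)$ and sub-Gaussian noise of scale $m^{-1/2}$. Clipping changes it with probability at most $Ce^{-cm}$. Hence, uniformly in $z$ and for each fixed $j$,

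$$
|\mathbb E\hat\mu_1(z)-\mu(z)|\lesssim\delta,\qquad\mathbb E|\hat\mu_1(z)-\mu(z)|^j\lesssim\sigma^j. \tag{16}
$$

Let $\bar\mu_l$ be the average of the first $l$ estimates. Choose $\alpha_1,\dots,\alpha_L$ with $\sum_l\alpha_l=1$ and $\sum_l\alpha_ll^{-j}=0$ for $1\le j<L$. On the third part of the data, we use the score $\sum_l\alpha_l\phi_i^{(l)}$, where $\phi_i^{(l)}$ is (3) with pilot $g^{-1}\circ\bar\mu_l$.

Let $\Phi(u,z)$ be the mean of (3) at $\theta^*$, given the context $z$ and the pilot value $g^{-1}(u)$. It has bounded derivatives in $u$, and $\|\Phi(u,z)\|\lesssim|u-\mu(z)|^r$ by (11). Given the pilots, the mean of the combined score is

$$
\Xi=\int\sum_l\alpha_l\,\Phi(\bar\mu_l(z),z)\,dP(z).
$$

For $2\le j\le L$, the $j$-th central moment of $\bar\mu_l(z)$ is a polynomial in $1/l$ of degree less than $j$, with no constant term. The weights $\alpha_l$ cancel all these moments. A Taylor expansion about $\mathbb E\hat\mu_1(z)$, together with (16), gives

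$$
\|\mathbb E\Xi\|\lesssim\delta^r+\sigma^{L+1}=o(n^{-1/2}).
$$

The contributions of the cubes to $\Xi$ are independent, and each has second moment $O(\sigma^{2r}/M^2)$. Since $r\ge2$,

$$
\mathbb E\|\Xi-\mathbb E\Xi\|^2\lesssim\sigma^{2r}/M\lesssim\delta^{2r}+n^{-1-a}=o(1/n).
$$

Thus $\Xi=o_p(n^{-1/2})$.

Let $V$ be the mean of $V_i(\theta^*)$, computed with $h^*$ in place of the pilot. It is uniformly positive definite, by the argument in Lemma 3. All the pilots are consistent and $\sum_l\alpha_l=1$. So the conditional covariance of the combined score is $V+o_p(1)$, and the conditional mean of its derivative is $-V+o_p(1)$.

Obtain a consistent $\hat\theta$ from the second part of the data, as in Lemma 3. Let $n_3$ be the size of the third part. Steps 2–4 of Appendix A.1 now apply with $W_i=n_3^{-1/2}\mathbf I$ and with $V$ in place of the limit in (10). They give

$$
\sqrt{n_3}\,V^{1/2}(\tilde\theta-\theta^*)\xrightarrow{d}\mathcal N(0,\mathbf I).
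$$

The average of the $\hat V_i$, computed with any one of the pilots, estimates $V$ consistently. All these bounds are uniform over the class and over the policies.

**Proof of part (b).** By the definition of $r^*$, there is a unit vector $v\in\mathbb R^K$ such that

$$
v_k\,g'(\theta_k^\circ+b)=\sum_{j=1}^ra_j(b)\,g^{(j)}(\theta_k^\circ+b)\qquad(0\le k\le K,\ b\in B). \tag{17}
$$

Take $a(b)$ to be the solution of least norm, which is measurable. Fix $t,H>0$ and $\eta\in(0,1)$.

Partition $[0,1]^d$ into $\lceil(n/\eta)^{1/d}\rceil^d$ equal cubes $U$. Let $\psi_U$ be the rescaling to $U$ of a fixed smooth bump. We choose the bump to take values in $[0,1]$, to vanish near the boundary, and to equal one on a fraction $1-\eta$ of the cube. The function $\bar h+\sum_U\xi_U\psi_U$ lies in the class whenever all $|\xi_U|\le\epsilon:=c_\eta n^{-\beta/d}$. Our hypothesis gives $\sqrt n\,\epsilon^r\to\infty$.

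Call $U$ *good* if it contains a point $z_U$ with $\|a(\bar h(z_U))\|\le H$. Using Lemma 1 with $D=r$, define two priors, with independent $\xi_U$ in each:

- In the first, $\theta=\theta^\circ$ and $\xi_U\sim\nu_0$.
- In the second, $\theta=\theta^\circ+tv/\sqrt n$. On good cubes, $\xi_U\sim\nu_\alpha$ with $\alpha=-t\,a(\bar h(z_U))/\sqrt n$. On the other cubes, $\xi_U\sim\nu_0$.

These are probability measures for large $n$, because $\sqrt n\,\epsilon^r\to\infty$.

Let $\Gamma_i$ be the difference between the two predictive probabilities of $y_i=1$, given the past, $z_i$ and $A_i$. Both probabilities are bounded away from $0$ and $1$, and the context law and the policy are common to the two mixtures. By the chain rule, the Kullback–Leibler divergence between the mixtures is at most $C\sum_i\mathbb E\Gamma_i^2$.

Let $l_i$ count the earlier contexts in the cube $U$ that contains $z_i$. We have three bounds.

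1. If $l_i=0$, the cube is good and $\psi_U(z_i)=1$, then $\Gamma_i=o(n^{-1/2})$ uniformly. This follows from (17), Lemma 1 and the uniform continuity of $\bar h$.
2. If $l_i=0$ and the cube is not good, then $|\Gamma_i|\le Ct/\sqrt n$.
3. In every case, $|\Gamma_i|\le C^{l_i+1}(1+H)t/\sqrt n$.

For the third bound, note that each predictive probability is a ratio of integrated likelihoods of at most $l_i+1$ responses. These likelihoods are at least $c^{l_i+1}$, and their derivatives in $(\theta,\xi)$ up to order $r+1$ are at most $C^{l_i+1}$. Lemma 1 then bounds the change in both the numerator and the denominator.

Given $z_i$, the count $l_i$ is binomial with mean $O(\eta)$. Hence $\mathbb E[C^{2l_i}1\{l_i\ge1\}]\lesssim\eta$. Also $\mathbb P(\psi_U(z_i)\neq1)\lesssim\eta$. The limit superior of the divergence is therefore at most

$$
Ct^2\Big\{P\big(\|a(\bar h(z))\|>H\big)+(1+H)^2\eta\Big\}.
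$$

Taking $H$ large and then $\eta$ small makes this arbitrarily small. So the minimax error is at least $t/(2\sqrt n)$ for large $n$. Since $t$ was arbitrary, the claim follows. ∎

### A.5 Proof of Corollary 1

Take $\Theta$ to be a small ball about $\theta^*$, so that (RANK($K+1$)) holds. Choose one point $b_l\in\mathcal I$ from each of the $K$ intervals. By (13), the quadratic form

$$
v\mapsto\sum_l\operatorname{dist}^2\big((0,v),L_{K+1}(\theta^*,b_l)\big)
$$

is positive definite. By compactness, it is so uniformly over the choice of points. This gives (VAR).

Let $\hat h$ be $\langle\cdot,\hat\eta\rangle$ clipped to $\mathcal I$. Sub-Gaussianity and (7) give (NUI) with $\epsilon^2=s\log d/n$. The sparsity condition is equivalent to $\sqrt N\epsilon^{K+1}\to0$, and Theorem 1 applies. ∎

## Appendix B. Auxiliary lemmas

**Lemma 1 (Perturbing moments).** *Fix $D\ge1$. There is a $c_0>0$ such that, for each $\epsilon\in(0,1]$, there are signed measures $\nu_\alpha$, $\alpha\in\mathbb R^D$, on a common finite subset of $[-\epsilon,\epsilon]$ with the following properties. If $|\alpha_j|\le c_0\epsilon^j$ for all $j$, then $\nu_\alpha$ is a probability measure. For smooth $F$,*

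$$
\int F\,d(\nu_\alpha-\nu_0)=\sum_{j=1}^D\alpha_j\Big\{F^{(j)}(0)+O\big(\epsilon^{D+1-j}\sup_{[-\epsilon,\epsilon]}|F^{(D+1)}|\big)\Big\},
$$

*where the expressions in braces do not depend on $\alpha$.*

*Proof.* Let $\mu_0$ be uniform on $D+1$ distinct points of $[-1,1]$. Vandermonde matrices are invertible, so there are signed measures $\mu_1,\dots,\mu_D$ on these points with $\int x^l\,d\mu_j=j!\,1\{l=j\}$ for $0\le l\le D$. Let $\nu_\alpha$ be the image of $\mu_0+\sum_j\alpha_j\epsilon^{-j}\mu_j$ under $x\mapsto\epsilon x$. It has total mass one, and its weights are positive when all $|\alpha_j|\epsilon^{-j}$ are small. Taylor's formula gives the expansion. ∎

**Lemma 2 (Exact matching).** *Let $\|\theta'-\theta^\circ\|\le\rho$. Suppose that there are probability measures $\nu^b$ and $\tilde\nu^b$ on $[-\epsilon,\epsilon]$, measurable in $b\in B$, such that*

$$
\int g(\theta_k^\circ+b+\xi)\,d\nu^b(\xi)=\int g(\theta_k'+b+\xi)\,d\tilde\nu^b(\xi)\qquad\text{for all }k\text{ and all }b\in B.
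$$

*Then $\mathfrak M_n(\epsilon;\mathcal A)\ge\|\theta'-\theta^\circ\|/2$ for every $n$ and every policy.*

*Proof.* Partition the context space into $M$ cells of probability $1/M$, and attach an independent uniform variable to each cell. Under the first prior, let $\theta=\theta^\circ$, and let $h(z)-\bar h(z)$ be the quantile of $\nu^{\bar h(z)}$ at the uniform variable of the cell containing $z$. On the null set where $\bar h(z)\notin B$, put $h=\bar h$. Define the second prior in the same way from $\theta'$ and $\tilde\nu$. Both priors are supported on (4).

On data sequences whose contexts lie in distinct cells, each mixture likelihood factors over the rounds. The response factors agree by hypothesis, and the context and policy factors are common. The total variation distance between the mixtures is thus at most $n^2/M$, which is less than $1/2$ for large $M$. An estimator with error below $\|\theta'-\theta^\circ\|/2$, with probability at least $3/4$ throughout (4), would force this distance to be at least $1/2$. ∎

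**Lemma 3 (From the order to an upper bound).** *Suppose that $r\le r^*(\theta^\circ,B)$ and that (RANK($r$)) holds near $\theta^\circ$. If $\rho$ is small and $\epsilon\to0$, then $\mathfrak M_n(\epsilon;\mathcal A)\lesssim N^{-1/2}+\epsilon^r$, uniformly over policies satisfying (SEL).*

*Proof.* For $v\ne0$, the function $b\mapsto\operatorname{dist}^2((0,v),L_r(\theta^\circ,b))$ is continuous, and by (2) it is positive at some point of $B$. Its mean under the law of $\bar h(z)$ is therefore a positive definite quadratic form in $v$. By uniform continuity, (VAR) holds with a common constant for all $(\theta,h)$ uniformly close to $(\theta^\circ,\bar h)$.

Take $\hat h=\bar h$. On the first half of the data, define $\hat\theta_k$ as the root in $u$ of

$$
\frac1n\sum_i\frac{1\{A_i=k\}}{p_{ik}}\big\{y_i-g(u+\hat h(z_i))\big\}.
$$

This function is decreasing, and its martingale part has variance at most $1/N$. For fixed $\eta>0$, with probability tending to one, it is positive at $\theta_k^*-\eta$ and negative at $\theta_k^*+\eta$. So $\hat\theta$ is consistent. The same argument works for any pilot $\hat h$ that is consistent in $L^1(P)$ and is computed from earlier data.

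Now apply Theorem 1 to the second half. Its conclusion holds along every sequence of parameters and policies, and hence uniformly. ∎

**Lemma 4 (Counting zeros).** *The nonzero elements of a finite-dimensional space of real analytic functions on $\mathbb R$ have a uniformly bounded number of zeros in any given compact interval.*

*Proof.* Suppose not, and take elements of unit norm whose numbers of zeros tend to infinity. Along a subsequence, they converge with all derivatives to a nonzero limit. Along a further subsequence, there is a point such that the number of zeros in each of its neighborhoods tends to infinity. By Rolle's theorem, every derivative of the limit vanishes at that point. This contradicts analyticity. ∎
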